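\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\tN}{\tilde N}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\area}{area}
\DeclareMathOperator{\len}{len}

\title{Spectral Norm Constraints Create No Spurious Boundary Minima\\
in Deep Linear Residual Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Keeping every layer close to the identity is believed to make deep networks easy to train. Hardt and Ma supported this belief by showing that a linear residual network has no bad critical points in a spectral norm ball around the identity. Training need not stay in that ball, however, and an optimizer that is forced to stay can stall on the boundary with a nonzero gradient.

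We extend their theorem to the boundary. In every dimension $d\ge3$, for every target with positive determinant and every nonsingular input covariance, all local minima of the \emph{constrained} problem at depth $\ell$ fit the target exactly, as soon as the radius exceeds a threshold of order $1/\ell$. The same holds for second-order stationary points. In dimension two the statement is false, however large the constant in the threshold.
\end{abstract}

\section{Introduction}

A residual layer adds a trainable correction to its input, so a network with small weights is a composition of maps close to the identity. The simplest model of this design is the linear residual network $x\mapsto(I+A_\ell)\cdots(I+A_1)x$. Hardt and Ma~\cite{HM} studied its squared loss on the ball
\[
\cB_\tau=\{(A_1,\dots,A_\ell):\ \|A_j\|\le\tau\text{ for all }j\},\qquad \tau<1,
\]
where $\|\cdot\|$ is the spectral norm. They proved that a radius $\tau=O(1/\ell)$ is enough to represent any given target with positive determinant, and that every point of $\cB_\tau$ with zero gradient is optimal.

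As they point out, this yields convergence only for iterates that remain in $\cB_\tau$. The obvious remedy is to impose $A\in\cB_\tau$ as a constraint, by clipping singular values. But then a lower bound on the gradient no longer helps, since the gradient may point straight out of the ball. We ask whether the constraint creates local minima of its own.

\subsection{Our contributions}

\paragraph{No spurious minima on the closed ball.}
Let $\gamma$ be the largest absolute logarithm of a singular value of the target, and $\kappa$ the condition number of the input covariance. For $d\ge3$ and
\[
\tau\ge C(1+\gamma+\log\kappa)/\ell,
\]
we show that every local minimum of the loss over $\cB_\tau$ has zero excess risk (Theorem~\ref{thm:main}). The model, the loss and the ball are those of~\cite{HM}. The radius depends on $\ell$ and $\gamma$ as it does in their representation theorem, although our constant depends on $d$. It follows that projected descent with arbitrarily small random trial steps reaches the optimal risk from every starting point, without leaving the ball (Corollary~\ref{cor:alg}).

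\paragraph{General losses.}
Much of the argument does not use the form of the loss. For any smooth loss, a constrained local minimum either has zero gradient or has an end-to-end singular value that is exponentially large or small in $\ell\tau$ (Theorem~\ref{thm:general}).

\paragraph{The plane is an exception.}
For $d=2$ there are spurious minima with $\kappa=1$, $\gamma\le1$ and arbitrarily large $\ell\tau$ (Theorem~\ref{thm:plane}). The theorem of~\cite{HM} holds in every dimension, so the boundary statement cannot be a formal consequence of it.

\subsection{Related Work}

Without constraints, deep linear networks have no spurious local minima~\cite{K,LB}. Their saddle points are classified in~\cite{AMG}, and non-increasing paths to global minima are studied in~\cite{LLT}. Bartlett, Evans and Long~\cite{BEL} extended the results of~\cite{HM} to nonlinear near-identity maps, using functional gradients. These results do not address an active norm constraint.

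Another line of work follows the trajectory of gradient descent. Its guarantees use a target that is close to the identity or symmetric positive definite~\cite{BHL}, a deficiency margin~\cite{ACGH}, a special initialization~\cite{WWM}, suitable input and output embeddings~\cite{ZLG}, or four layers and a target with equal singular values~\cite{LXGFD}. Bartlett, Helmbold and Long~\cite{BHL} also analyze a projection method for targets with positive definite symmetric part. They further show that a class of step-and-project methods started at the identity fails on symmetric targets with a negative eigenvalue. In our regime, such a failure cannot be caused by a local minimum on $\cB_\tau$.

The closest work is that of Taghvaei, Kim and Mehta~\cite{TKM}. They add weight decay to a continuous-depth model, characterize its critical points, and find non-global local minima numerically for $d=2$. We use their optimal control viewpoint. The conservation laws in Claim~\ref{cl:cons} are discrete analogues of laws found there and, for Schatten-norm geodesics, in~\cite{ALRV}. Bounding the index of a second variation by the number of endpoint constraints is standard in geometric control~\cite{AS}. Lemma~\ref{lem:skew} resembles conjugate point theorems for Riemannian metrics on Lie groups~\cite{LLP}; the difficulty here is that the spectral norm is not smooth, so only some variations are feasible. A similar exceptional role of the circle is known in synchronization~\cite{MB}.

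\section{Optimization landscape under the norm constraint}\label{sec:main}

We wish to learn $R\in\R^{d\times d}$ from noisy observations of $Rx$, where $\Sigma=\mathbb E[xx^\top]\succ0$. Write $W_j=I+A_j$ and $W=W_\ell\cdots W_1$. Up to an additive constant, the population risk is
\[
f(A)=\|(W-R)\Sigma^{1/2}\|_F^2 .
\]
Let $\gamma=\max\{|\log\sigma_{\max}(R)|,|\log\sigma_{\min}(R)|\}$ and $\kappa=\sigma_{\max}(\Sigma)/\sigma_{\min}(\Sigma)$.

A point $A\in\cB_\tau$ is \emph{stationary} if $\langle\nabla f(A),A'-A\rangle\ge0$ for all $A'\in\cB_\tau$. It is \emph{second-order stationary} if, in addition, the second derivative of $f$ at $s=0$ is nonnegative along every curve
\begin{equation}\label{eq:curve}
A_j(s)=e^{sP_j}A_je^{-sQ_j},\qquad P_j,Q_j\text{ skew-symmetric}.
\end{equation}
These curves stay in $\cB_\tau$, so every local minimum of $f$ on $\cB_\tau$ is second-order stationary.

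\begin{theorem}\label{thm:main}
For every $d\ge3$ and $\bar\tau\in(0,1)$ there is a constant $C=C(d,\bar\tau)$ with the following property. If $\det R>0$ and
\[
C(1+\gamma+\log\kappa)/\ell\le\tau\le\bar\tau,
\]
then every second-order stationary point of $f$ on the closed ball $\cB_\tau$ satisfies $W=R$. In particular, every local minimum on $\cB_\tau$ is global.
\end{theorem}

Some lower bound on $\tau$ is needed: no point of $\cB_\tau$ represents $R=e^\gamma I$ when $\tau<\gamma/\ell$. All points of $\cB_\tau$ have $\det W>0$, so the sign condition is needed too. The second-order condition cannot be dropped either. For $\Sigma=I$ and $R=\diag(-1,-1,1)$, the point $A_j=-\tau\diag(1,1,0)$ is stationary and has $f>2$.

The theorem lets us enforce, rather than assume, that the iterates stay in the ball. Fix $\nu>0$ and repeat the following two steps. First, make any move in $\cB_\tau$ that does not increase $f$, such as a short projected gradient step. Second, draw $\Xi$ uniformly from the Euclidean ball of radius $\nu$, and move from the current point $A$ to the projection of $A+\Xi$ onto $\cB_\tau$ if this lowers $f$.

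\begin{corollary}\label{cor:alg}
Under the hypotheses of Theorem~\ref{thm:main}, this procedure has $f\to0$ almost surely, for every $\nu>0$ and every starting point in $\cB_\tau$.
\end{corollary}

\begin{proof}
The expected decrease in the second step is a continuous function of $A$. It is positive when $f(A)>0$, because $A$ is not a local minimum. Hence it has a positive lower bound on the compact set $\{A\in\cB_\tau:f(A)\ge\eps\}$. The total decrease is bounded, so the expected number of trials made from this set is finite for each $\eps>0$.
\end{proof}

For other losses, with the same definitions, we obtain the following.

\begin{theorem}\label{thm:general}
For every $d\ge3$ and $\bar\tau\in(0,1)$ there is $C=C(d,\bar\tau)$ such that the following holds when $C/\ell\le\tau\le\bar\tau$. Let $g$ be any $C^2$ function on $\R^{d\times d}$. At every second-order stationary point of $A\mapsto g(W)$ on $\cB_\tau$, either $\nabla g(W)=0$ or $W$ has a singular value outside $(e^{-\ell\tau/4},e^{\ell\tau/4})$.
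\end{theorem}

We begin with the first-order conditions. Put
\[
c=\ell\tau,\qquad \rho=(1-\tau)^\ell\le e^{-c}.
\]
Constants, including those in $O(\cdot)$, depend only on $d$ and $\bar\tau$ unless we say otherwise. For the rest of this section and in Appendix~\ref{app:proofs}, $A$ is a stationary point for a loss $g$, and $\nabla g(W)\ne0$. Let $t=\frac12\|\nabla g(W)W^\top\|_F>0$ and define
\begin{gather*}
H_j=W_j\cdots W_1,\qquad \Lambda_j=-\tfrac1{2t}W_{j+1}^\top\cdots W_\ell^\top\nabla g(W),\\
M_j=\Lambda_jH_{j-1}^\top,\qquad T_j=\Lambda_jH_j^\top ,
\end{gather*}
with $H_0=I$. The gradient with respect to $A_j$ is $-2tM_j$. Let $M_j=U_jS_jV_j^\top$ be a thin singular value decomposition with $S_j\succ0$, and put $N_j=V_jS_jV_j^\top$ and $\tN_j=U_jS_jU_j^\top$.

\begin{claim}\label{cl:cons}
We have $A_jV_j=\tau U_j$, $A_j^\top U_j=\tau V_j$, and
\begin{equation}\label{eq:T}
T_j=M_jW_j^\top=M_j+\tau\tN_j,\qquad T_{j-1}=W_j^\top M_j=M_j+\tau N_j .
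\end{equation}
For every $M'=U_jS'V_j^\top$ with $S'$ symmetric,
\begin{equation}\label{eq:iso}
\|M'W_j^\top\|_F=\|W_j^\top M'\|_F .
\end{equation}
Consequently $\|T_j\|_F=1$ and $M_j=O(1)$ for all $j$, and the matrix
\[
K=T_j-T_j^\top=M_j-M_j^\top
\]
does not depend on $j$.
\end{claim}

\begin{proof}
Stationarity says that $A_j$ maximizes $\langle M_j,\cdot\rangle$ among matrices of norm at most $\tau$. So $u^\top A_jv=\tau$ for each pair of corresponding columns of $U_j$ and $V_j$, which forces $A_jv=\tau u$ and $A_j^\top u=\tau v$. This gives \eqref{eq:T}. Dropping indices,
\[
M'W_j^\top=US'(V+\tau U)^\top,\qquad W_j^\top M'=(U+\tau V)S'V^\top .
\]
The columns of $V+\tau U$ and of $U+\tau V$ have the same Gram matrix, which proves \eqref{eq:iso}. The last assertions follow from \eqref{eq:T}, from \eqref{eq:iso} with $M'=M_j$, and from $\|T_\ell\|_F=1$.
\end{proof}

We will freely use the resulting identities
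\begin{gather*}
A_j^\top M_j=\tau N_j,\qquad A_jM_j^\top=\tau\tN_j,\\
A_jN_j=\tN_jA_j=\tau M_j,\qquad M_jN_j=\tN_jM_j .
\end{gather*}

The matrix $K$ measures how much of the norm budget the network spends on rotation. The proof rests on three lemmas, which are proved in Appendix~\ref{app:proofs}. The first says that a long rotation is unstable. It is the only place where $d\ge3$ is used.

\begin{lemma}\label{lem:skew}
Let $d\ge3$. For every $\delta>0$ there is $c_1(\delta)$ such that $\|K\|\le\delta$ whenever $c\ge c_1(\delta)$ and $A$ is second-order stationary.
\end{lemma}

The second says that a network with little rotation stretches or shrinks some direction in every layer. For $u\in\R^d$ write $u_j=W_{j+1}^\top\cdots W_\ell^\top u$.

\begin{lemma}\label{lem:line}
Let $\eps>0$, and let $\delta>0$ be sufficiently small in terms of $\eps$. If $\|K\|\le\delta$, there is a unit vector $u$ for which one of the following holds:
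\begin{enumerate}
\item[(a)] $u^\top T_\ell u>0$ and $\|W^\top u\|\ge e^{c/4}$;
\item[(b)] $u_j^\top T_ju_j\le-\|u_j\|^2/(2\sqrt d)$ for all $j$, and $\|W^\top u\|\le\rho e^{\eps c}$.
\end{enumerate}
\end{lemma}

The third says that shrinking a whole plane is unstable.

\begin{lemma}\label{lem:plane}
There are constants $\eps\in(0,1/36]$ and $c_2$ such that the following holds for the loss $f$ with $\|\Sigma\|=1$. Suppose $c\ge c_2$ and $t\ge\rho e^{-\eps c}$. Suppose also that some plane $\cP$ contains a vector $u$ as in (b), and that $\|W^\top v\|\le\rho e^{4\eps c}\|v\|$ for all $v\in\cP$. Then $A$ is not second-order stationary.
\end{lemma}

Theorem~\ref{thm:general} follows from Lemmas~\ref{lem:skew} and~\ref{lem:line} with $\eps=1/2$. For Theorem~\ref{thm:main}, the remaining point is that a positive determinant prevents a single direction from collapsing alone.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
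Rescale so that $\|\Sigma\|=1$. Take $\eps$ from Lemma~\ref{lem:plane}, and then $\delta\le1/(10\sqrt d)$ as in Lemma~\ref{lem:line}. Choose $C$ so large that $c\ge\max\{c_1(\delta),c_2\}$ and
\begin{equation}\label{eq:large}
4\sqrt d\,\kappa e^\gamma\le e^{\eps c}.
\end{equation}
Suppose $A$ is second-order stationary and $W\neq R$. Then $tT_\ell=(R-W)\Sigma W^\top$. By Lemma~\ref{lem:skew} we have $\|K\|\le\delta$, so Lemma~\ref{lem:line} provides a vector $u$.

In case (a), $u^\top T_\ell u>0$ and Cauchy--Schwarz give $\|\Sigma^{1/2}W^\top u\|\le\|\Sigma^{1/2}R^\top u\|$. Thus $\|W^\top u\|\le\sqrt\kappa e^\gamma<e^{c/4}$, a contradiction.

In case (b), $\|W^\top u\|\le e^{-\eps c}\le e^{-\gamma}/2$. Using $\sigma_{\min}(W)\ge\rho$ and \eqref{eq:large},
\begin{align*}
t&\ge\|W\Sigma(R-W)^\top u\|\ge\rho e^{-\gamma}/(2\kappa)\ge\rho e^{-\eps c},\\
t&\le2\sqrt d\,|u^\top(R-W)\Sigma W^\top u|\le4\sqrt d\,e^\gamma\rho e^{\eps c}\le\rho e^{2\eps c}.
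\end{align*}
Consider
\[
Y=R\Sigma W^\top/t=T_\ell+W\Sigma W^\top/t ,
\]
which has positive determinant. Its symmetric part $Y_s$ satisfies $Y_s\succeq-I$ and $\|Y-Y_s\|\le\delta/2$. Moreover,
\[
u^\top Y_su\le-\frac1{2\sqrt d}+\rho e^{3\eps c}\le-\frac1{4\sqrt d}<-\delta .
\]
Suppose the second smallest eigenvalue of $Y_s$ exceeded $\delta$. Then $\det Y_s<0$, and all matrices on the segment from $Y_s$ to $Y$ would be invertible. This contradicts $\det Y>0$.

So $Y_s$ has two eigenvalues in $[-1,\delta]$. In the span of their eigenvectors choose a unit vector $u'\perp u$. Then $\|Yu'\|\le2$, and
\[
\|W^\top u'\|=t\|\Sigma^{-1}R^{-1}Yu'\|\le2\kappa e^\gamma t\le\rho e^{3\eps c}.
\]
Lemma~\ref{lem:plane} now applies to the span of $u$ and $u'$, which is a contradiction.
\end{proof}

\section{Spurious minima in dimension two}

In the plane, a network that has turned too many times cannot undo a turn by a small change of its weights.

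\begin{theorem}\label{thm:plane}
Let $d=2$, $\Sigma=I$ and $4/\ell\le\tau\le1/\sqrt\ell$. There is a target $R$ with $\det R>0$ and $\gamma\le1$ such that $\min_{\cB_\tau}f=0$, while $f$ has a local minimum on $\cB_\tau$ of value at least $1/15$.
\end{theorem}

\begin{proof}
Identify $\R^2$ with $\mathbb C$. Let $\alpha=\arcsin\tau$, $r=\cos^\ell\alpha$ and $\psi=\ell\alpha+1/2$, and let $R$ be multiplication by $re^{\ii\psi}$. The hypotheses give $\tau\le1/4$, so $r^2=(1-\tau^2)^\ell\ge e^{-16/15}>1/3$. Thus $\gamma\le1$. Write $re^{\ii\psi}=e^z$ with $\operatorname{Re}z\le0$ and $|z|\le4$. The layers $W_j=e^{z/\ell}$ represent $R$ and have $\|A_j\|\le|z|/\ell\le\tau$.

For $A\in\cB_\tau$, the signed angle from $H_{j-1}e_1$ to $H_je_1$ lies in $[-\alpha,\alpha]$. The sum $\Theta(A)$ of these angles is continuous and at most $\ell\alpha$. On the compact set
\[
\mathcal D=\{A\in\cB_\tau:\Theta(A)\ge\psi-\pi/2\},
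\]
the angle between $We_1$ and $Re_1$ is $\psi-\Theta\in[1/2,\pi/2]$. Hence $f\ge r^2\sin^2(\psi-\Theta)\ge1/15$ on $\mathcal D$, and $f\ge r^2$ where $\Theta=\psi-\pi/2$.

The layers $W_j=e^{\ii\alpha}\cos\alpha$ give a point of $\mathcal D$ with $f=2r^2|1-e^{\ii/2}|^2\le r^2/2$. So a minimizer of $f$ over $\mathcal D$ has $\Theta>\psi-\pi/2$, and is a local minimum on $\cB_\tau$.
\end{proof}

\section{Conclusion}

In dimension at least three, a linear residual network can be confined to an $O(1/\ell)$ neighborhood of the identity without creating spurious local minima. Two quantitative questions remain. The constant produced by our proof grows at least exponentially in $d$, and we do not know whether a dimension-free constant exists. Also, Corollary~\ref{cor:alg} gives no rate; a version of Theorem~\ref{thm:main} for approximately stationary points would be the natural way to obtain one.

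\appendix
\section{Missing Proofs in Section~\ref{sec:main}}\label{app:proofs}

A \emph{block of length} $L\ge1$ is a set of $\lceil L/\tau\rceil$ consecutive layers. Over a block of bounded length, products of the $W_j$ and their inverses are $O(1)$.

\subsection{Proof of Lemma~\ref{lem:skew}}

Assume that $A$ is second-order stationary and $\|K\|>\delta$. In this subsection constants may also depend on $\delta$. We define a quadratic form with at most $d^2$ negative directions, and then construct $m=d^2+1$ of them when $c$ is large.

For a sequence of real $d\times d$ matrices $Z=(Z_a,\dots,Z_b)$ put
\[
\partial_jZ=Z_jW_j-W_jZ_{j-1},\qquad D_jZ=Z_jW_j-Z_{j-1}=\partial_jZ+A_jZ_{j-1},
\]
and let $q(Z)=\sum_{a<j\le b}q_j(Z)$, where
\begin{equation}\label{eq:q}
q_j(Z)=\tfrac1\tau\tr\big((D_jZ)N_j(D_jZ)^\top\big)-\tau\tr\big(Z_{j-1}N_jZ_{j-1}^\top\big).
\end{equation}
A matrix $F$ is \emph{tangent at $j$} if $U_j^\top FV_j$ is skew. For example, $PA_j$ and $A_jP$ are tangent when $P$ is skew. The sequence $Z$ is \emph{admissible} if $Z_a=0$ and $\partial_jZ$ is tangent at $j$ for all $a<j\le b$.

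\begin{claim}\label{cl:index}
For any $a<b$, the form $q$ is not negative definite on any $m$-dimensional space of admissible sequences.
\end{claim}

\begin{proof}
Extend $Z$ by zero before $a$ and by $\partial_jZ=0$ after $b$. The added terms $q_j$ are nonpositive because $\|A_j\|\le\tau$. So we may assume $a=0$ and $b=\ell$.

We first compute the second derivative along \eqref{eq:curve}. Write the partial products of another network $A'$ as $(I+Y_j)H_j$. Then $Y_0=0$ and $A_j'(I+Y_{j-1})=A_j+D_jY$. Expanding with \eqref{eq:T} gives
\begin{align*}
r_j&:=\tfrac1\tau\tr\big((\tau^2I-A_j'^\top A_j')(I+Y_{j-1})N_j(I+Y_{j-1})^\top\big)\\
&\phantom{:}=2\langle T_{j-1},Y_{j-1}\rangle-2\langle T_j,Y_j\rangle-q_j(Y).
\end{align*}
The change in the loss is therefore
\begin{equation}\label{eq:change}
-2t\langle T_\ell,Y_\ell\rangle+O_{g,W}(\|Y_\ell\|^2)=t\,q(Y)+t\sum_jr_j+O_{g,W}(\|Y_\ell\|^2).
\end{equation}
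Along \eqref{eq:curve} we have $Y_j=sZ_j'+o(s)$, where $Z'_0=0$ and $\partial_jZ'=P_jA_j-A_jQ_j$. Since $(\tau^2I-A_j^\top A_j)V_j=0$,
\begin{equation}\label{eq:slack}
r_j=\tfrac{s^2}\tau\big\|(\tau^2I-A_j^\top A_j)^{1/2}(Z'_{j-1}-Q_j)N_j^{1/2}\big\|_F^2+o(s^2).
\end{equation}

Given an admissible $Z$, let $\Pi_j=V_jV_j^\top$ and choose
\begin{align*}
Q_j&=(I-\Pi_j)Z_{j-1}\Pi_j-\Pi_jZ_{j-1}^\top(I-\Pi_j),\\
P_j&=F_jU_j^\top-U_jF_j^\top(I-U_jU_j^\top),\qquad F_j=(\partial_jZ+A_jQ_j)V_j/\tau .
\end{align*}
The matrix $U_j^\top F_j$ is skew, and hence so is $P_j$. Also $(P_jA_j-A_jQ_j)V_j=(\partial_jZ)V_j$. The range of $V_j$ is that of $H_{j-1}\nabla g(W)^\top$, so $V_{j+1}$ and $W_jV_j$ have the same range. Induction now gives $Z'_{j-1}V_j=Z_{j-1}V_j$ and $(D_jZ')V_j=(D_jZ)V_j$ for all $j$. Thus $q(Z')=q(Z)$. The leading term of \eqref{eq:slack} vanishes, because $(Z'_{j-1}-Q_j)V_j=\Pi_jZ_{j-1}V_j$.

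The map $Z\mapsto Z'_\ell$ is linear, so any $m$-dimensional space contains some $Z\ne0$ with $Z'_\ell=0$. For this $Z$, \eqref{eq:change} equals $ts^2q(Z)+o(s^2)$. Hence $q(Z)\ge0$.
\end{proof}

Next we rewrite $q$. Let $\omega(X,Y)=\tr(XKY^\top)$, an antisymmetric bilinear form, and let $\area(Z)=\sum_j\omega(Z_{j-1},Z_j)$. Put $\Delta_j=Z_j-Z_{j-1}$ and $\beta_j=\tr(Z_jT_jZ_j^\top)$. Substituting $D_jZ=\Delta_j+Z_jA_j$ and using \eqref{eq:T},
\begin{align*}
q_j&=\tfrac1\tau\tr(\Delta_jN_j\Delta_j^\top)+2\tr(Z_jM_j\Delta_j^\top)
 +\tau\tr(Z_j\tN_jZ_j^\top-Z_{j-1}N_jZ_{j-1}^\top)\\
&=\tfrac1\tau\tr\big(\Delta_j(N_j+\tau M_j)\Delta_j^\top\big)+\omega(Z_{j-1},Z_j)+\beta_j-\beta_{j-1}.
\end{align*}
So whenever $Z_a=0$,
\begin{equation}\label{eq:area}
q(Z)=\area(Z)+O\Big(\|Z_b\|^2+\frac1\tau\sum_j\|\Delta_j\|^2\Big).
\end{equation}
Slow loops of negative area therefore make $q$ negative, and the task is to make them admissible.

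For $\alpha\in\R^m$, the \emph{$\alpha$-loop on $(x,x')$} is the closed polygon that starts at $0$ and has the $4m$ sides
\[
\alpha_ix,\quad \alpha_ix',\quad -\alpha_ix,\quad -\alpha_ix'\qquad(i=1,\dots,m).
\]
A sequence of matrices that traverses it in order, visiting every vertex, has area $2\omega(x,x')\|\alpha\|^2$. The constructions below are linear in $\alpha$, and all estimates are uniform over unit vectors $\alpha$.

We first show that no direction can be almost unused by the gradients over a long block.

\begin{claim}\label{cl:spread}
There are constants $L_0,\eta>0$ such that $\tau\sum_j(N_j+\tN_j)\succeq\eta I$, where the sum is over any block of length $L_0$.
\end{claim}

\begin{proof}
Choose unit vectors $v,v'$ with $v^\top Kv'=-\|K\|$. Let $\phi_j\in\R^d$ traverse the $\alpha$-loop on $(v,v')$, covering each side at constant speed in a block of length $L_1$. For any unit vector $e$, the sequence $Z_j=e\phi_j^\top$ has
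\[
q(Z)=-2\|K\|+O(1/L_1)
\]
by \eqref{eq:area}. Fix $L_1$ so that this is at most $-\delta$. The loop fits in any block of length $L_0=4m(L_1+1)$.

Suppose that $\tau\sum_je^\top(N_j+\tN_j)e<\eta$ on such a block. Put $\theta_j=\|N_je\|+\|\tN_je\|$. Cauchy--Schwarz gives $\tau\sum_j\theta_j=O(\sqrt\eta)$, where from now on the implied constants do not depend on $\eta$. We have
\[
D_jZ=ew_j^\top,\qquad \partial_jZ=ew_j^\top-A_je\phi_{j-1}^\top,\qquad w_j=W_j^\top\phi_j-\phi_{j-1}=O(\tau).
\]
Let $F_j=U_jV_j^\top(\partial_jZ)^\top U_jV_j^\top$. Then $\partial_jZ-F_j$ is tangent and $F_j=O(\tau)$. Since $\|M_j^\top e\|=\|\tN_je\|$,
\[
F_jN_j=U_jV_j^\top\big(w_je^\top M_j-\tau\phi_{j-1}e^\top N_j\big)=O(\tau\theta_j).
\]
Define $E$ to start at $0$ and satisfy $\partial_jE=-F_j$. Then $Z+E$ is admissible, and $E_j=O(1)$ because the block has bounded length. By \eqref{eq:T},
\[
E_jT_j^\top=W_j(E_{j-1}T_{j-1}^\top)W_j^{-1}-F_jM_j^\top .
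\]
For every $X$ we have $\|XM_j^\top\|_F=\|XN_j\|_F$. It follows that $E_jT_j^\top=O(\sqrt\eta)$, and then that $E_{j-1}N_j=O(\sqrt\eta)$. Thus $D_jE=A_jE_{j-1}-F_j$ satisfies
\[
D_jE=O(\tau),\qquad (D_jE)N_j=O(\tau\sqrt\eta+\tau\theta_j).
\]
Inserting these bounds in \eqref{eq:q} gives $q(Z+E)\le-\delta+O(\sqrt\eta)$. If $\eta$ is a small enough constant, this is negative for all unit $\alpha$, contradicting Claim~\ref{cl:index}.
\end{proof}

The next claim lets us move a skew matrix at a steady rate while paying only a bounded correction. Define the symmetric matrices
\[
B_j=\tN_j+\tfrac\tau2(M_j+M_j^\top),\qquad\text{so that}\qquad \tN_j+\tau M_j=B_j+\tfrac\tau2K .
\]

\begin{claim}\label{cl:drift}
Let $\Omega$ and $X_{j-1}$ be skew, and let $X_j=X_{j-1}+\tau(K\Omega B_j-B_j\Omega K)$. Then $X_j$ is skew, and $\partial_j(X-K\Omega T)$ is tangent at $j$.
\end{claim}

\begin{proof}
Skewness is immediate. Write $\equiv$ for equality up to a tangent matrix, and put $G=K\Omega$. Since $X_jA_j$ and $A_jX_{j-1}$ are tangent, $\partial_jX\equiv X_j-X_{j-1}$. Next,
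\[
\partial_j(GT)=G(T_jW_j-T_{j-1})-A_jGT_{j-1}.
\]
Equation~\eqref{eq:T} gives
\begin{align*}
T_jW_j-T_{j-1}&=KA_j+\tau(\tN_j+\tau M_j),\\
A_jGT_{j-1}\equiv A_jT_{j-1}^\top G^\top&=\tau(\tN_j+\tau M_j)G^\top .
\end{align*}
The matrix $GK=KG^\top=K\Omega K$ is skew, so $GKA_j\equiv0$. Therefore
\[
\partial_j(GT)\equiv\tau(GB_j-B_jG^\top)=X_j-X_{j-1}.\qedhere
\]
\end{proof}

The corrections can be carried through the network without growing.

\begin{claim}\label{cl:transport}
For each $j$ there is a linear isometry $\cU_j$ of $(\R^{d\times d},\|\cdot\|_F)$, within $O(\tau)$ of the identity, such that $(\cU_jF)W_j-W_jF$ is tangent at $j$ for every $F$.
\end{claim}

\begin{proof}
A matrix is tangent exactly when it is orthogonal to all $M'=U_jS'V_j^\top$ with $S'$ symmetric. By \eqref{eq:iso}, the map $W_j^\top M'\mapsto M'W_j^\top$ is an isometry on a subspace, and it moves unit vectors by $O(\tau)$. Extend it to $\cU_j$ by Claim~\ref{cl:extend}. Then
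\[
\langle(\cU_jF)W_j-W_jF,M'\rangle=\langle\cU_jF,M'W_j^\top\rangle-\langle F,W_j^\top M'\rangle=0.\qedhere
\]
\end{proof}

Finally, we find two fixed directions in which Claim~\ref{cl:drift} can steer on every long block.

\begin{claim}\label{cl:steer}
There are real skew matrices $x,x'=O(1)$ with $\omega(x,x')\le-\delta/2$ for which the following holds. On any block of sufficiently large length $L$, let $\bar B=\frac\tau L\sum_jB_j$. For each $y\in\{x,x'\}$ there is a real skew $\Omega=O(1)$ with
\[
K\Omega\bar B-\bar B\Omega K=y+O(1/L).
\]
\end{claim}

\begin{proof}
We have $N_j+\tN_j+M_j+M_j^\top=(U_j+V_j)S_j(U_j+V_j)^\top\succeq0$. Together with \eqref{eq:T} this gives
\[
\tau B_j\succeq\tfrac{1-\tau}2\,\tau(N_j+\tN_j)+\tfrac12(T_j-T_{j-1}).
\]
Sum over the block and apply Claim~\ref{cl:spread} to disjoint sub-blocks. For large $L$ we get $\bar B\succeq\eta'I$ with a constant $\eta'>0$. Clearly $\bar B=O(1)$. Expanding \eqref{eq:T} with $M_jN_j=\tN_jM_j$ also gives
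\[
T_jT_j^\top-T_{j-1}T_{j-1}^\top=\tau(KB_j-B_jK).
\]
This telescopes, so $K\bar B-\bar BK=O(1/L)$.

The Hermitian matrix $-\ii K$ has spectrum symmetric about $0$. Since $d\ge3$, at least two of its eigenvalues are nonnegative. Choose orthonormal $\xi_1,\xi_2\in\mathbb C^d$ with $K\xi_i=\ii k_i\xi_i$, where $k_1=\|K\|$ and $k_2\ge0$. Let $z=\xi_1\xi_2^\top-\xi_2\xi_1^\top$, with no conjugation in the transpose, and put $x=\operatorname{Im}z$ and $x'=\operatorname{Re}z$. Then
\[
2\ii\,\omega(x,x')=\omega(z,\bar z)=-\ii(k_1+k_2),
\]
which gives the bound on $\omega(x,x')$.

The operator $\cS(Y)=k_1Y\bar B+k_2\bar BY$ on complex matrices is Hermitian, with eigenvalues at least $\delta\eta'$. Let $Y=\cS^{-1}(\xi_1\xi_2^\top)=O(1)$. Up to $O(1/L)$, the operator $\cS$ commutes with left and right multiplication by $K$. Hence
\[
KY=\ii k_1Y+O(1/L),\qquad YK=-\ii k_2Y+O(1/L),
\]
and so $KY\bar B-\bar BYK=\ii\,\xi_1\xi_2^\top+O(1/L)$. The map $Y\mapsto KY\bar B-\bar BYK$ commutes with transposition and with conjugation. It therefore sends $-\ii(Y-Y^\top)$ to $z+O(1/L)$, and we take imaginary and real parts.
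\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:skew}]
Let $n$ be a large integer and $L=n^2$. If $c\ge4mn(L+1)$, the network begins with $4mn$ consecutive blocks of length $L$. These contain $O(n^3/\tau)$ layers in total. Let $\bar X$ traverse the $\alpha$-loop on $(nx,nx')$ at constant speed on each side, using $n$ blocks per side. Then $\area(\bar X)\le-\delta n^2$.

On each block, $\bar X$ moves by $\pm\alpha_iy$ for some $y\in\{x,x'\}$. For the layers $j$ of that block set $\Omega_j=\pm\alpha_i\Omega/L$, with $\Omega$ from Claim~\ref{cl:steer}. Starting from $X_0=E_0=0$, define
\begin{align*}
X_j&=X_{j-1}+\tau(K\Omega_jB_j-B_j\Omega_jK),\\
E_j&=\cU_j(E_{j-1}+K\Omega_jT_{j-1})-K\Omega_jT_j .
\end{align*}
The sequence $Z=X+E$ is admissible by Claims~\ref{cl:drift} and~\ref{cl:transport}.

Within a block $\Omega_j$ is constant, and so is $\|E_j+K\Omega_jT_j\|_F$. Each block thus increases $\|E_j\|_F$ by $O(1/L)$, and $E_j=O(n/L)=O(1/n)$ throughout. Since $\cU_j$ is within $O(\tau)$ of the identity and $T_j-T_{j-1}=O(\tau)$,
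\[
E_j-E_{j-1}=O(\tau/n),\qquad X_j-X_{j-1}=O(\tau/n^2).
\]
Claim~\ref{cl:steer} gives $X_j-\bar X_j=O(1/n)$ at the ends of blocks, and so $X_j-\bar X_j=O(1)$ everywhere. The paths $X$ and $\bar X$ have total length $O(n)$, and $E$ has total length $O(n^2)$. Two applications of Claim~\ref{cl:areas}, from $\bar X$ to $X$ and from $X$ to $Z$, yield
\[
\area(Z)\le-\delta n^2+O(n).
\]
The last matrix of the sequence $Z$ is $O(1)$, and $\frac1\tau\sum_j\|Z_j-Z_{j-1}\|^2=O(n)$. By \eqref{eq:area}, $q(Z)\le-\delta n^2+O(n)$ for all unit $\alpha$. For a large enough constant $n$ this contradicts Claim~\ref{cl:index}. The lemma follows with $c_1=4mn(n^2+1)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:line}}

For small $\delta$ we have $\tr(T_\ell^2)=1-\frac12\|K\|_F^2\ge\frac12$. So $T_\ell$ has an eigenvalue whose real part $\mu$ satisfies $|\mu|\ge1/\sqrt{2d}$. Let $u$ be a unit vector in an associated real invariant line or plane. Since $T_{j-1}W_j^\top=W_j^\top T_j$, the vector $u_j$ lies in an invariant line or plane of $T_j$ with the same eigenvalues.

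In the case of a plane, the restriction of $T_j-\mu I$ is a traceless symmetric matrix plus a skew matrix of norm at most $\delta/2$. Its eigenvalues are not real, so the symmetric part has the smaller norm. In both cases, $p=u_j/\|u_j\|$ satisfies
\begin{equation}\label{eq:eig}
\|T_jp-\mu p\|\le\delta .
\end{equation}
For small $\delta$ this gives the first assertion of (a) if $\mu>0$, and of (b) if $\mu<0$.

Fix $j\ge1$. Since $M_j-M_j^\top=O(\delta)$, both $N_j^2$ and $\tN_j^2$ equal $M_j^2+O(\delta)$. Positive semidefinite matrices satisfy $\|N-\tN\|^2\le\|N^2-\tN^2\|$ \cite[Theorem X.1.1]{B}, so $N_j-\tN_j=O(\sqrt\delta)$. The matrix
\[
P=\tfrac12(N_j+\tN_j)+\tfrac\tau2(M_j+M_j^\top)
\]
is positive semidefinite, as in the proof of Claim~\ref{cl:steer}, and equals $N_j+\tau M_j+O(\sqrt\delta)$. Also $T_j=M_j+\tau N_j+O(\sqrt\delta)$. Squaring both gives $P^2=T_j^2+O(\sqrt\delta)$. By \eqref{eq:eig},
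\[
(P+|\mu|I)(P-|\mu|I)p=O(\sqrt\delta),
\]
and hence $Pp=|\mu|p+O(\sqrt\delta)$. Now $A_j^\top T_j/\tau=N_j+\tau M_j^\top=P+O(\sqrt\delta)$. Applying this to $p$ gives $A_j^\top p=\operatorname{sign}(\mu)\tau p+O(\tau\sqrt\delta)$, so
\[
\|u_{j-1}\|/\|u_j\|=1+\operatorname{sign}(\mu)\tau+O(\tau\sqrt\delta).
\]
For small $\delta$ this ratio is at least $e^{\tau/4}$ if $\mu>0$, and at most $(1-\tau)e^{\eps\tau}$ if $\mu<0$. Multiplying over $j$ finishes the proof, since $u_0=W^\top u$.\qed

\subsection{Proof of Lemma~\ref{lem:plane}}

Here the implied constants do not depend on $\eps$, which is chosen at the end. We find a short block near the output on which $A_j$ acts on a plane almost as $-\tau I$, and we rotate within that plane.

Let $\cP_\ell=\cP$ and $\cP_{j-1}=W_j^\top\cP_j$. Write the factor by which $W_j^\top$ scales area on $\cP_j$ as $(1-\tau)^2e^{h_j}$. Then $0\le h_j=O(1)$ and $\sum_jh_j\le8\eps c$. For large $c$, the last $\lfloor\ell/8\rfloor$ layers contain at least $c/48$ disjoint blocks of length $2$. One of them, say $a<j\le b$, has $\sum_jh_j=O(\eps)$. Its number of layers $n$ satisfies $2\le n\tau\le3$. All sums below are over this block.

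For unit $p\in\cP_j$ we have $\|W_j^\top p\|\le(1-\tau)e^{h_j}$. Using $\|A_j^\top p\|\le\tau$,
\begin{equation}\label{eq:contract}
\|A_j^\top p+\tau p\|^2\le\tau\big(\|W_j^\top p\|^2-(1-\tau)^2\big)=O(\tau h_j).
\end{equation}
Thus $W_j^\top p=(1-\tau)p+O(\sqrt{\tau h_j})$, and $\sum_j\sqrt{\tau h_j}=O(\sqrt\eps)$ by Cauchy--Schwarz. So the planes $\cP_a,\dots,\cP_b$ are all within $O(\sqrt\eps)$ of $\cP_b$. Let $J_j$ be the skew matrix that is a quarter turn on $\cP_j$ and zero on its orthogonal complement, oriented so that $J_j=J_b+O(\sqrt\eps)$.

Let $\Pi$ be the orthogonal projection onto $\cP_b$. From \eqref{eq:contract} we get $\sum_j\|(A_j^\top+\tau I)\Pi\|=O(\sqrt\eps)$. Every unit vector $p$ satisfies
\[
\|A_jp+\tau p\|^2\le2\tau^2+2\tau p^\top A_jp\le2\tau\|A_j^\top p+\tau p\| ,
\]
so also $\sum_j\|(A_j+\tau I)\Pi\|=O(\eps^{1/4})$. Therefore
\begin{equation}\label{eq:ideal}
\sum_j\|A_j-\bar A_j\|=O(\eps^{1/4}),\qquad\text{where } \bar A_j=-\tau\Pi+(I-\Pi)A_j(I-\Pi).
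\end{equation}

Next we bound $\tr(\Pi T_b)$. Some $j$ in the block has $A_j-\bar A_j=O(\tau\eps^{1/4})$. Since $T_j=\tN_j(A_j/\tau+\tau I)$, this $j$ satisfies
\[
\Pi T_j\Pi=-(1-\tau)\Pi\tN_j\Pi+O(\eps^{1/4}).
\]
We also have $T_j=\Phi^\top T_b\Phi^{-\top}$ with $\Phi=W_b\cdots W_{j+1}$. By \eqref{eq:ideal}, $\Phi$ is within $O(\eps^{1/4})$ of a block diagonal matrix that is scalar on $\cP_b$ and has bounded inverse. So $\Pi T_b\Pi=\Pi T_j\Pi+O(\eps^{1/4})$, which is negative semidefinite up to that error. Evaluate the trace in an orthonormal basis of $\cP_b$ that contains $u_b/\|u_b\|$. Property (b) gives
\begin{equation}\label{eq:trace}
\tr(\Pi T_b)\le-\frac1{2\sqrt d}+O(\eps^{1/4}).
\end{equation}

Now take $A_j(s)=A_je^{sJ_{j-1}}$ in the block, and leave the other layers fixed. This is a curve of the form \eqref{eq:curve}. Let $\Psi(s)$ be the product of the layers in the block, and let dots denote derivatives at $s=0$. Then
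\begin{equation}\label{eq:second}
\tfrac12\ddot f=\|\dot W\Sigma^{1/2}\|_F^2-t\,\langle T_b,\ddot\Psi\Psi(0)^{-1}\rangle .
\end{equation}
Each of the $n=O(1/\tau)$ factors of $\Psi$ is $I+O(\tau)$ and has derivatives $O(\tau)$. By \eqref{eq:ideal}, replacing $A_j$ with $\bar A_j$ and $J_{j-1}$ with $J_b$ therefore changes $\ddot\Psi\Psi(0)^{-1}$ by $O(\eps^{1/4})$. After this replacement, $\Psi$ does not depend on $s$ on $\cP_b^\perp$, and it acts on $\cP_b\cong\mathbb C$ as $(1-\tau e^{\ii s})^n$. Differentiating twice,
\[
\ddot\Psi\Psi(0)^{-1}=-\lambda\Pi+O(\eps^{1/4}),\qquad \lambda=\frac{n\tau(n\tau-1)}{(1-\tau)^2},\qquad 2\le\lambda=O(1).
\]

It remains to bound
\[
\dot W=\sum_jW_\ell\cdots W_{j+1}A_jJ_{j-1}H_{j-1}.
\]
The block lies in the last eighth of the network and $1+\tau\le(1-\tau)^{-1}$, so $\|W_\ell\cdots W_{j+1}\|\le\rho^{-1/8}$. A unit vector $p\in\cP_{j-1}$ equals $W_j^\top\cdots W_\ell^\top v$ for some $v\in\cP$ with $\|v\|\le\rho^{-1/8}$, and then $H_{j-1}^\top p=W^\top v$. Hence $\|J_{j-1}H_{j-1}\|\le\rho^{7/8}e^{4\eps c}$. For $\eps\le1/36$ we conclude that
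\[
\|\dot W\|_F^2/t=O(\rho^{1/2}e^{9\eps c})=O(e^{-c/4}).
\]
Combining this with \eqref{eq:trace} and \eqref{eq:second},
\[
\frac{\ddot f}{2t}\le-\frac1{\sqrt d}+O(\eps^{1/4})+O(e^{-c/4}).
\]
This is negative for a small constant $\eps$ and all $c\ge c_2$.\qed

\section{Toolbox}

We record the two elementary facts used in the proof of Lemma~\ref{lem:skew}.

\begin{claim}\label{cl:extend}
Let $\iota$ be a linear isometry from a subspace of $\R^k$ into $\R^k$ with $\|\iota v-v\|\le\theta\|v\|$. Then $\iota$ extends to an orthogonal map within $O_k(\theta)$ of the identity.
\end{claim}

\begin{proof}
If $\theta$ exceeds a small constant depending on $k$, any orthogonal extension works. Otherwise, complete an orthonormal basis of the subspace to one of $\R^k$, replace the initial vectors by their images, and apply Gram--Schmidt. This process leaves those images unchanged, and it is Lipschitz near orthonormal bases.
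\end{proof}

\begin{claim}\label{cl:areas}
Let $\len(X)=\sum_j\|X_j-X_{j-1}\|$. For sequences $X,E$ indexed by $0,\dots,b$ with $X_0=E_0=0$,
\[
\area(X+E)-\area(X)=O\Big(\max_j\|E_j\|\cdot(\len(X)+\len(E))\Big).
\]
\end{claim}

\begin{proof}
By antisymmetry of $\omega$, the difference equals
\[
\sum_{0<j<b}\omega(E_j,X_{j+1}-X_{j-1})+\omega(X_{b-1},E_b)+\sum_{0<j\le b}\omega(E_{j-1},E_j-E_{j-1}).
\]
Now use $\|K\|\le2$ and $\|X_{b-1}\|\le\len(X)$.
\end{proof}

\end{document}
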